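# Postprocessing the Discrete Laplace Mechanism versus Interactive Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ parties holds a histogram with $k$ columns and bounded counts. They want to estimate the sum, over all columns, of a function $f$ of the $n$ counts in the column. Each party requires $\varepsilon$-differential privacy against a computationally unbounded coalition of all the others. We compare arbitrary interactive protocols with publishing each histogram once under discrete Laplace noise:

1. For 0/1 data, if any protocol has root mean square error $\alpha$, then post-processing at the same $\varepsilon$ achieves error $O_\varepsilon(n^2)(\alpha+\Delta\sqrt k)$, where $\Delta$ is the sensitivity of $f$. For larger counts this holds with noise at privacy level $\operatorname{arccosh}(e^\varepsilon)\le\varepsilon+\ln2$.
2. For non-additive Boolean $f$ and $k\ge\coth(\varepsilon/2)^{4n}$, the unbiased estimator of Hillebrand et al. (2026), adapted to bounded counts, is within a factor $O_\varepsilon(n^2)$ of the best protocol. This determines the exact base of the exponential error growth for union, majority and parity.
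3. For Boolean $f$ of degree $d$, the number of columns at which error $k/48$ becomes achievable is at least $\exp(\Omega_\varepsilon(d^{1/6}))$ and at most $\exp(O_\varepsilon(d))$.

The main tool is a direct-sum inequality for multiparty protocols on independent inputs. It holds for any number of rounds.

## 1 Introduction

A histogram released with discrete Laplace noise can be reused for any number of statistics at no further privacy cost. Hillebrand, Imola, Pagh and Sejer (2026) showed that it supports an unbiased estimator for every subexponential function, and that this estimator has minimum variance among unbiased post-processings. One application they propose is to compute statistics *across* histograms held by different parties, such as the maximum of each column. The drawback is that the variance can be exponential in the number of arguments of the function. They ask which functions avoid this, and whether controlled bias gives better estimates of sums.

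**Optimality among Protocols.** Behind these questions is a more basic one: is independent noise the right thing to release? The parties could tailor their messages to $f$, correlate noise across columns, and interact for many rounds. Any of these might remove the exponential factor. We show that for sums over 0/1 data, all of them together gain at most a factor $O_\varepsilon(n^2)$, apart from a term of order $\Delta\sqrt k$. For such data, an exponential error of the best post-processing is therefore forced by privacy itself.

**Applications to Federated Settings.** When columns are individuals and parties are institutions, column sums include the number of people known to at least one institution, to a majority of them, or to any other prescribed Boolean combination. Our results determine, up to a polynomial in $n$, the accuracy that is possible for non-additive counts of this kind without trust or cryptographic assumptions.

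### 1.1 Overview of Our Contributions

Section 2 proves the direct-sum inequality (Theorem 1). For independent inputs, it bounds what a transcript reveals about a sum by what it reveals about each column separately. It makes no privacy assumption.

Section 3 contains the main result (Theorem 5), which is item 1 of the abstract. The term $\Delta\sqrt k$ can be dropped for non-additive integer-valued functions of sensitivity 1 (Corollary 6). We then go beyond sums. If columns are i.i.d. from one of finitely many slightly smoothed distributions, the whole transcript of any protocol can be approximately simulated from a larger noisy sample (Theorem 7). For 0/1 data and finite protocols, both theorems extend to $(\varepsilon,\delta)$-privacy with $\delta$ up to a small multiple of $n^{-2}$, regardless of $k$ (Proposition 8).

Section 4 derives items 2 and 3 of the abstract. Section 5 shows that some polynomial loss in $n$ is necessary, and that the privacy level we use for larger counts cannot be lowered.

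### 1.2 Related Work

**Multiparty Differential Privacy.** Beimel et al. (2008) initiated lower bounds for distributed private sums. McGregor et al. (2010) proved that two parties need error $\tilde\Omega(\sqrt k)$ for inner products, matching randomized response for constant $\varepsilon$. The result closest to ours is by Kairouz et al. (2014), who showed that randomized response is exactly optimal when each party holds *one* bit. They note that exact optimality is unlikely with several bits. Applying their result column by column in a hybrid argument makes the contributions of the columns add linearly. We need them to add in squares, which saves a factor $\sqrt k$.

More recently, Auddy et al. (2026) proved lower bounds for regression on vertically partitioned data, for non-interactive and two-message protocols. Ghazi et al. (2022) estimate union sizes using cryptography, which is outside our model.

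**Estimation from Noisy Samples.** De et al. (2017) and Polyanskiy et al. (2017) showed that estimating the probability of one $n$-bit string to constant accuracy under constant bit-flip noise takes $\exp(\tilde\Theta(n^{1/3}))$ samples. Our degree bound uses a complex-analytic argument in their style, together with the sensitivity theorem of Huang (2019). Obtaining additive estimators by convex duality follows Polyanskiy and Wu (2019). In all these estimation results the noise is fixed.

**Techniques.** The criterion for a one-count mechanism to be a post-processing of discrete Laplace noise is due to Gupte and Sundararajan (2010). Girish et al. (2023) analyze two-party protocols as martingales and reveal extra information to control conditional covariances. Our potential function is inspired by that idea and is built from the parallel sum of Anderson and Duffin (1969).

### 1.3 Definitions

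Let $A=\{0,\dots,m\}$ with $m\ge1$. The input is a matrix $x\in A^{n\times k}$, and party $i$ holds row $i$. We write $x^j$ for column $j$, $x^j_I$ for its entries in rows $I$, and $x^{-j}$ for the other columns. The target is
$$F(x)=\sum_{j=1}^k f(x^j),\qquad f:A^n\to\mathbb R .$$
The *sensitivity* $\Delta$ of $f$ is its largest change when one argument changes by 1. We call $f$ *additive* if it is a sum of univariate functions, and *Boolean* if $m=1$ and its values are in $\{0,1\}$.

**Definition 1 (Private protocol).** The parties write messages from a countable set on a public board. The board determines who speaks next. Each message is drawn from a distribution that depends on the board and the speaker's row. The protocol halts almost surely, and its output $\hat F$ is a function of the transcript $\tau$. It is *$\varepsilon$-DP* if $\Pr[\tau\mid x]\le e^\varepsilon\Pr[\tau\mid x']$ whenever $\|x-x'\|_1\le1$. Its *error* is $\max_x(\mathbb E(\hat F-F(x))^2)^{1/2}$.

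Private channels would add nothing to this model, since a coalition of $n-1$ parties sees every message.

**Definition 2 (Discrete Laplace release).** Let
$$\varepsilon'=\begin{cases}\varepsilon&m=1\\ \operatorname{arccosh}(e^\varepsilon)&m\ge2,\end{cases}\qquad p=e^{-\varepsilon'},\qquad c=\frac p{(1-p)^2},\qquad \kappa=\frac1{1-p}.$$
The release $\tilde x$ adds to each entry independent noise with mass $\frac{1-p}{1+p}p^{|a|}$ at $a\in\mathbb Z$ and clamps the result to $A$.

This release is $\varepsilon'$-DP (Ghosh et al., 2009), and for $m=1$ it is randomized response. Note that $\kappa\le1+1/\varepsilon$.

One entry has transition matrix $T(u,y)=T_p(u,y)=w_yp^{|y-u|}$, where $w_0=w_m=\frac1{1+p}$ and $w_y=\frac{1-p}{1+p}$ otherwise. Matrices act on functions from the left and on measures from the right. We use the same letter for a matrix and its $n$-th tensor power. Direct multiplication shows that in one dimension
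$$(T^{-1}h)(y)=\begin{cases}(1+2c)h(y)-c\,h(y-1)-c\,h(y+1)&0<y<m\\ \kappa\,(h(0)-p\,h(1))&y=0\\ \kappa\,(h(m)-p\,h(m-1))&y=m.\end{cases}\tag{1}$$
The absolute row and column sums of this matrix are at most $\Lambda=1+4c=\coth^2(\varepsilon'/2)$. The unique deterministic unbiased estimator of $f$ is $T^{-1}f$. Away from the ends of $A$, it is the estimator of Hillebrand et al.

## 2 Decoupling the Columns of a Protocol

A protocol can make the columns strongly dependent given the transcript. We show that the cost of this dependence is covered by revealing a few entries of each column.

**Theorem 1.** *Let $X\in A^{n\times k}$ have independent entries, and let $\tau$ be the transcript of any protocol on $X$. Let $S=\sum_js_j(X^j)$, where $\mathbb E\,s_j(X^j)=0$ for every $j$. For $\gamma\in(0,1)$, let $I\subseteq[n]$ contain each party independently with probability $\gamma$. Then*
$$\mathbb E\big[\mathbb E[S\mid\tau]^2\big]\le\frac1\gamma\sum_{i=1}^n\sum_{j=1}^k\mathbb E_I\,\mathbb E\Big[\mathbb E\big[s_j(X^j)\,\big|\,\tau,X^{-j},X^j_{I\cup\{i\}}\big]^2\Big].$$

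*Proof.* Write the right side as $\gamma^{-1}\sum_iJ_i$, and put $\lambda=1/\gamma-1$. Truncating the transcript can only decrease $J_i$. By martingale convergence, we may therefore assume that the number of messages is bounded.

**Matrices for one party.** View $v\in\mathbb R^{[k]\times A}$ as a list of functions $v_1,\dots,v_k$ on $A$, and let $v(\xi)=\sum_jv_j(\xi_j)$ for a row $\xi\in A^k$. For a distribution $\rho$ of $\xi$, define positive semidefinite (PSD) matrices by
$$v^\top Mv=\mathbb E\,v(\xi)^2,\qquad v^\top Dv=\sum_j\mathbb E\,v_j(\xi_j)^2,$$
$$v^\top Rv=\min_w\big\{\operatorname{Var}((v-w)(\xi))+\lambda\,w^\top Dw\big\}.$$
The last expression is a quadratic form, since it is a partial minimum of a PSD quadratic form. Let $Q=M-R$. We need three facts.

(a) $M$ and $D$ are linear in $\rho$, and $v^\top Qv$ is convex in $\rho$. Indeed, $\operatorname{Var}(h)=\min_a\mathbb E(h-a)^2$, so $v^\top Rv$ is a minimum of linear functions of $\rho$.

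(b) Taking $w=v$ gives $R\preceq\lambda D$. Taking $w=0$ gives $v^\top Qv\ge(\mathbb E\,v(\xi))^2$, so $Q$ is PSD.

(c) Define $G^j$ by $h^\top G^jh=\mathbb E[\mathbb E[h(\xi_j)\mid\xi_{-j}]^2]$. Then the diagonal blocks satisfy
$$Q^{jj}\preceq\gamma D^{jj}+(1-\gamma)G^j .$$
To prove (c), use the seminorm $|h|^2=\mathbb E\operatorname{Var}(h(\xi_j)\mid\xi_{-j})=h^\top(D^{jj}-G^j)h$. If $v$ is supported on block $j$, then for every $w$,
$$\operatorname{Var}((v-w)(\xi))+\lambda w^\top Dw\ \ge\ |v_j-w_j|^2+\lambda|w_j|^2\ \ge\ \tfrac{\lambda}{1+\lambda}|v_j|^2 .$$
Hence $R^{jj}\succeq(1-\gamma)(D^{jj}-G^j)$, and (c) follows from $M^{jj}=D^{jj}$.

**The potential.** The probability of a board is a product with one factor per row, so the rows are independent given the board. Let $\rho_i$ be the posterior of row $i$, with matrices $M_i,D_i,R_i,Q_i$. When party $i$ speaks, only $\rho_i$ changes, and its conditional expectation is preserved.

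Let $s\in(\mathbb R^{[k]\times A})^{\otimes n}$ have entry $s_j(u)$ at position $((j,u_1),\dots,(j,u_n))$ and zeros elsewhere. Define
$$\Psi=s^\top(Q_1\otimes\cdots\otimes Q_n)s,$$
and let $\Psi_i(H)$ be the same expression with $H$ in place of $Q_i$. Tensor products of PSD matrices are monotone in each factor. By (b), $\Psi$ is thus at least the square of the posterior mean of $S$. Consider
$$U=\Psi-\sum_{i=1}^n\Psi_i(\lambda D_i-R_i).$$

We claim that $U$ is concave in each $\rho_i$ separately. The part $\Psi-\Psi_i(\lambda D_i-R_i)=\Psi_i(M_i-\lambda D_i)$ is linear in $\rho_i$. Every other term has the form $-\operatorname{tr}(WQ_i)$, where $W$ does not depend on $\rho_i$ and is PSD by (b). Such a term is concave by (a).

So $U$ is a supermartingale along the protocol. Since $U\le\Psi$ and $R_i\succeq0$,
$$\mathbb E\big[\mathbb E[S\mid\tau]^2\big]\le\mathbb E\,\Psi^{\rm end}\le\Psi^{\rm start}+\lambda\sum_i\mathbb E\,\Psi_i^{\rm end}(D_i).\tag{2}$$

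**Evaluating the terms.** As $D_i$ is block diagonal, all cross terms between columns vanish in $\Psi_i(D_i)$. Applying (c) to the other factors and expanding gives
$$\Psi_i(D_i)\le\sum_j\mathbb E_I\;s_j^\top\Big(\bigotimes_{l\in I\cup\{i\}}D_l^{jj}\otimes\bigotimes_{l\notin I\cup\{i\}}G_l^j\Big)s_j .$$
Because the rows are independent given the board, this quadratic form is the posterior second moment of $\mathbb E[s_j(X^j)\mid\text{board},X^{-j},X^j_{I\cup\{i\}}]$. Therefore $\mathbb E\,\Psi_i(D_i)\le J_i$, both at the start and at the end.

At the start, the entries of each row are independent. The minimization defining $R_i$ then splits over blocks, so $R_i$ is block diagonal. Consequently, the cross term of columns $j\ne j'$ in $\Psi^{\rm start}$ is $\mathbb E s_j\cdot\mathbb E s_{j'}=0$. Since $Q_1^{jj}\preceq D_1^{jj}$, we get $\Psi^{\rm start}\le\Psi_1^{\rm start}(D_1)\le J_1$. The right side of (2) is thus at most $(1+\lambda)\sum_iJ_i$. ∎

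## 3 Matching Protocols by Postprocessing

### 3.1 Bounding the Information in a Transcript

We begin with a single column. Applying the unbiased estimator to the transcript probabilities produces a simulator.

**Lemma 2.** *Fix an $\varepsilon$-DP protocol and all columns except $x^j$. Then the transcript has the distribution of a randomized post-processing of $\tilde x^j$.*

*Proof.* For a transcript of positive probability, write $\Pr[\tau\mid x^j=u]=\prod_i\ell_i(u_i)$. Privacy gives $0<\ell_i(a\pm1)\le e^\varepsilon\ell_i(a)$. The last two cases of (1) are nonnegative on $\ell_i$ because $pe^\varepsilon\le1$. The first case occurs only for $m\ge2$, and it is nonnegative because $(1+2c)/(2c)=\cosh\varepsilon'=e^\varepsilon$.

Hence $K(y,\tau)=\prod_i(T^{-1}\ell_i)(y_i)\ge0$. Also $\sum_\tau K(y,\tau)=(T^{-1}1)(y)=1$, and $TK$ is the transcript distribution. ∎

Theorem 1 needs independent entries, while hard input distributions can be highly correlated within a column. We handle this by perturbing the input slightly and conditioning on its unperturbed value. Let
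$$N=(1-q)\,\mathrm{Id}+q\,T_r,\qquad q=\frac1{4n},\qquad r=\frac{1+p}2,$$
and write $\mu_z=N(z,\cdot)$. Given a distribution $\nu$ on $A^n$, generate the columns independently by
$$Z^j\sim\nu,\qquad X^j\sim\mu_{Z^j},\qquad Y^j\sim T(X^j,\cdot),\tag{3}$$
and run the protocol on $X$. For $\varphi:A^n\to\mathbb R$, define
$$(B_z\varphi)(u)=\frac1{\mu_z(u)}\sum_y\varphi(y)\,(\mu_zT)(y)\,T^{-1}(y,u).$$
This operator is the tensor product of the univariate operators $B_{z_i}$. It is chosen so that
$$\mathbb E[(B_z\varphi)(X^j)\mid Z^j=z,\,Y^j]=\varphi(Y^j).\tag{4}$$

**Lemma 3.** *In one dimension, $\|B_z\varphi\|^2_{L^2(\mu_z)}\le\beta\,\|\varphi\|^2_{L^2(\mu_zT)}$, where $\beta=2^{11}n\kappa^6$.*

The proof, in Appendix A.1, uses that (1) involves only adjacent points. This is why no bound below depends on $m$. Put $\Gamma=3n\beta=O(n^2\kappa^6)$.

**Proposition 4.** *Let $\nu_\theta$, $\theta\in[0,1]$, be a line segment of distributions with derivative $\sigma$. Run an $\varepsilon$-DP protocol in experiment (3) with $\nu=\nu_\theta$, and let*
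$$\varphi=\frac{\sigma NT}{\nu_\theta NT},\qquad\|\varphi\|^2=\mathbb E\,\varphi(Y^1)^2,\qquad S=\sum_j(B_{Z^j}\varphi)(X^j).$$
*Then $\frac d{d\theta}\mathbb E\,t(\tau)=\mathbb E[t(\tau)S]$ for every integrable $t$, and*
$$\mathbb E\big[\mathbb E[S\mid\tau,Z]^2\big]\le\Gamma^2k\|\varphi\|^2 .$$

*Proof.* By the definition of $B_z$,
$$\sum_z\nu_\theta(z)\mu_z(u)(B_z\varphi)(u)=(\sigma NTT^{-1})(u)=(\sigma N)(u).$$
This is the derivative of $\Pr[X^j=u]$, so the first claim follows from the product rule.

For the second claim, split $S$ into $\mathbb E[S\mid Z]$ and a remainder. By (4), the first part is a sum of $k$ independent centered terms, and its second moment is at most $k\|\varphi\|^2$. Given $Z$, the entries of $X$ are independent, so Theorem 1 applies to the remainder. Take $\gamma=1/(n\beta)$.

Fix $Z$, a column $j$, and a set $P$ of revealed parties. By Lemma 2 and Jensen's inequality, conditioning on $(Y^j,X^j_P)$ in place of $(\tau,X^{-j},X^j_P)$ can only increase the second moment in Theorem 1. Dropping the centering can also only increase it. Applying (4) in each coordinate outside $P$, the conditional expectation becomes
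$$\Big(\bigotimes_{i\in P}B_{Z^j_i}\otimes\mathrm{Id}\Big)\varphi\quad\text{evaluated at }(X^j_P,\,Y^j_{[n]\setminus P}).$$
By Lemma 3, its second moment is at most $\beta^{|P|}\,\mathbb E[\varphi(Y^j)^2\mid Z^j]$. Finally,
$$\mathbb E_I\,\beta^{|I\cup\{i\}|}\le\beta(1+\gamma\beta)^{n-1}\le e\beta.\tag{5}$$
The two parts are orthogonal, so the total is at most $(1+en^2\beta^2)k\|\varphi\|^2\le\Gamma^2k\|\varphi\|^2$. ∎

### 3.2 Estimating Sums

We can now state the main result.

**Theorem 5.** *Let $f:A^n\to\mathbb R$ have sensitivity $\Delta$, and suppose some $\varepsilon$-DP protocol on $k$ columns has error at most $\alpha>0$. Then there is a function $g:A^n\to\mathbb R$ such that, for every column $u$ and its $\varepsilon'$-DP release $\tilde u$,*
$$|\mathbb E\,g(\tilde u)-f(u)|\le\frac{12\alpha}k,\qquad\sqrt{\operatorname{Var}g(\tilde u)}\le C\kappa^7n^2\Big(\frac\alpha{\sqrt k}+\Delta\Big),$$
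*where $C$ is an absolute constant. In particular, $\sum_jg(\tilde x^j)$ has error $O(\kappa^7n^2)(\alpha+\Delta\sqrt k)$.*

An accurate protocol must react when the input distribution moves in a direction that changes $F$. Proposition 4 shows that the noisy release reacts almost as strongly. This gives a good estimator for each direction, and the minimax theorem combines them into a single $g$. The details are in Appendix A.2.

**Comment.** The release does not depend on $f$, while the competing protocol may spend its whole budget on $f$. The two bounds are convex constraints on $g$, so $g$ can be found without knowing the protocol.

For the functions in the next corollary, every protocol has error $\Omega_\varepsilon(\sqrt k)$, which absorbs the additive term (Appendix A.3).

**Corollary 6.** *Let $f$ be integer-valued and non-additive, with $\Delta=1$. If an $\varepsilon$-DP protocol has error $\alpha$, then some estimator $\sum_jg(\tilde x^j)$ based on the $\varepsilon'$-DP release has error $O_\varepsilon(n^2)\,\alpha$.*

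### 3.3 Other Tasks and Approximate Privacy

Call a column distribution *smooth* if it has the form $\nu N$. For 0/1 data, any distribution becomes smooth if each bit is flipped independently with probability $1/(8n)$. Let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. Let $\Pi(P)$ be the transcript distribution of a protocol $\Pi$ on $k$ i.i.d. columns from $P$.

**Theorem 7.** *For every $\varepsilon$-DP protocol $\Pi$ and all smooth $P,P'$,*
$$H(\Pi(P),\Pi(P'))\le2\Gamma\sqrt k\;H(PT,P'T).$$
*Moreover, let $\mathcal P$ be a finite family of smooth distributions, and let $\eta\in(0,1)$. There is a post-processing of the $\varepsilon'$-DP release of $O_\varepsilon(n^4k\,\eta^{-2}\log(2|\mathcal P|/\eta))$ i.i.d. columns from $P$ whose output is within total variation distance $\eta$ of $\Pi(P)$, for every $P\in\mathcal P$.*

The proof integrates Proposition 4 along a segment (Appendix A.4).

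The revealed entries in Theorem 1 can also absorb a failure probability in the privacy guarantee (Appendix A.5).

**Proposition 8.** *Let $m=1$ and $\delta\le1/(n\beta)$. Theorems 5 and 7 also hold for protocols with finite message sets and boundedly many rounds in which each party's strategy is $(\varepsilon,\delta)$-DP against arbitrary behavior of the others.*

## 4 Optimal Error for Specific Functions

Let $V(f)=\max_u\operatorname{Var}((T^{-1}f)(\tilde u))$. Summing the unbiased estimator over the columns gives error $\sqrt{kV(f)}$. For large $k$, neither bias nor interaction improves much on this.

**Theorem 9.** *If $k\ge\Lambda^{2n}$ and an $\varepsilon$-DP protocol has error at most $\alpha>0$, then $\sqrt{kV(f)}\le O(\kappa^7n^2)(\alpha+\Delta\sqrt k)$.*

*Proof.* Take $g$ from Theorem 5. Then $\|g-T^{-1}f\|_\infty\le\Lambda^n\|Tg-f\|_\infty\le12\alpha/\sqrt k$. The standard deviations of the two estimators differ by at most this amount. ∎

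**Union, Majority and Parity.** For $m=1$, identify $f$ with its multilinear extension, and let $\partial_Jf$ be its mixed derivative in the variables $J$. The unbiased estimator evaluates $f$ at independent unbiased estimates of the bits, each of variance $c$. Expanding around the true column gives
$$V(f)=\max_{u\in\{0,1\}^n}\sum_{J\ne\emptyset}c^{|J|}\,(\partial_Jf(u))^2.\tag{6}$$

**Corollary 10.** *Let $f$ be Boolean and non-additive, and let $k\ge\coth(\varepsilon/2)^{4n}$. The optimal error of $\varepsilon$-DP protocols lies between $\sqrt{kV(f)}/O_\varepsilon(n^2)$ and $\sqrt{kV(f)}$. For fixed $\varepsilon$, and up to factors polynomial in $n$, it equals*

- *$\sqrt k\,(1+c)^{n/2}$ for union and intersection;*
- *$\sqrt k\,\coth(\varepsilon/2)^n$ for parity, and for majority with $n$ odd.*

At $\varepsilon=1$, the error thus grows like $1.38\ldots^n$ for the column maximum and like $2.16\ldots^n$ for the column median. The calculations are in Appendix B.1.

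**General Boolean Functions.** For smaller $k$, bias can help. The next theorem limits how much. The degree of $f$ is the degree of its multilinear extension.

**Theorem 11.** *Let $f$ be Boolean of degree $d\ge1$, and let $k^*$ be the least $k$ for which some $\varepsilon$-DP protocol has error at most $k/48$. There are constants $a_\varepsilon,b_\varepsilon>0$ such that*
$$a_\varepsilon d^{1/6}-b_\varepsilon\ \le\ \ln k^*\ \le\ b_\varepsilon d .$$
*The unbiased estimator achieves the upper bound, and it is a sum of at most $36^d$ monomials.*

So if any protocol reaches this accuracy with quasi-polynomially many columns, then $f$ has polylogarithmic degree. The unbiased estimator then already has quasi-polynomial variance and formula size. The proof is in Appendix B.2.

## 5 Discussion and Limitations

The term $\Delta\sqrt k$ in Theorem 5 is needed: for $f(u)=u_1$, party 1 can simply publish a noisy total. The other two losses cannot be removed either (Appendix C).

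**Proposition 12.** *Fix $\varepsilon$, let $k\to\infty$, and consider estimators of the form $\sum_jg(\tilde x^j)$.*

1. *For $m=1$, the factor in Corollary 6 must be $\Omega_\varepsilon(\sqrt n)$.*
2. *If the release uses any fixed privacy level below $\operatorname{arccosh}(e^\varepsilon)$, then for large enough $m$ the factor must be exponential in $n$.*

For small $\varepsilon$ we have $\operatorname{arccosh}(e^\varepsilon)\approx\sqrt{2\varepsilon}$, so the result for general counts is weaker than the one for 0/1 data in the high-privacy regime. The convex program for $g$ has exponential size in general. Our lower bounds do not apply under computational privacy or an honest majority.

We leave open the right power of $n$ in Corollary 6 and the right power of $d$ in the lower bound of Theorem 11. Our proof relies on the noise matrix being invertible, and it would be interesting to have an analogue for Gaussian noise.

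## A Omitted Proofs for Section 3

### A.1 Proof of Lemma 3

The weights $w_y$ of $T_r$ lie in $[1/(4\kappa),1]$, so
$$\frac q{4\kappa}\,r^{|u-z|}\le\mu_z(u)\le r^{|u-z|}.$$
By the triangle inequality in the exponent,
$$(\mu_zT)(y)\le\sum_ur^{|u-z|}p^{|y-u|}\le r^{|y-z|}\sum_{a\in\mathbb Z}(p/r)^{|a|}\le4\kappa\,r^{|y-z|}.$$
Since $r\ge1/2$, we get $(\mu_zT)(y)/\mu_z(u)\le32\kappa^2/q$ whenever $|y-u|\le1$. These are the only pairs with $T^{-1}(y,u)\ne0$. Cauchy–Schwarz and the bound $\Lambda$ on row and column sums give
$$\|B_z\varphi\|^2\le\sum_u\frac\Lambda{\mu_z(u)}\sum_y|T^{-1}(y,u)|\,\varphi(y)^2(\mu_zT)(y)^2\le\frac{32\kappa^2\Lambda^2}q\,\|\varphi\|^2 .$$
The claim follows from $\Lambda\le4\kappa^2$ and $q=1/(4n)$. ∎

### A.2 Proof of Theorem 5

Let $\bar f=Nf$ and $\bar F=\sum_j\bar f(Z^j)$. We first record two bounds that hold in experiment (3) for every $\nu$.

Discrete Laplace noise with parameter $r$ has second moment $2r/(1-r)^2\le8\kappa^2$. Hence $\mathbb E\|X^j-Z^j\|_1^2\le(nq+n^2q^2)\,8\kappa^2\le4\kappa^2$. Since $\bar f(Z^j)$ is the conditional mean of $f(X^j)$, this gives $\|f(X^j)-\bar f(Z^j)\|_2\le2\kappa\Delta$. Similarly, $\|f(Y^j)-f(X^j)\|_2\le2n\kappa\Delta$. Therefore
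$$\|\hat F-\bar F\|_2\le\alpha+2\kappa\Delta\sqrt k,\qquad\|f(Y^j)-\bar f(Z^j)\|_2\le4n\kappa\Delta.\tag{7}$$
Set
$$W=\Gamma\Big(\frac\alpha{\sqrt k}+2\kappa\Delta\Big)+4n\kappa\Delta,\qquad e_g(z)=\mathbb E\big[(g(Y^1)-\bar f(z))^2\mid Z^1=z\big].$$

**An estimator for one direction.** We claim that for any three distributions $\nu^\circ,\nu^+,\nu^-$ there is a $g$ with
$$\langle\nu^\circ,e_g\rangle\le8W^2,\qquad\langle\nu^+-\nu^-,\,N(Tg-f)\rangle\le4\alpha/k.\tag{8}$$
Let $\nu_\theta=\frac12(\nu^\circ+\theta\nu^++(1-\theta)\nu^-)$, so $\sigma=\frac12(\nu^+-\nu^-)$. The bias $b(\theta)=\mathbb E\hat F-k\langle\nu_\theta,\bar f\rangle$ satisfies $|b(\theta)|\le\alpha$. By the mean value theorem, $|b'(\theta)|\le2\alpha$ for some $\theta\in(0,1)$. Fix this $\theta$ and take $\varphi,S$ from Proposition 4.

By (4), independence of the columns and $\mathbb E\,\varphi(Y^1)=0$, we have $\mathbb E[\bar FS]=k\,\mathbb E[\bar f(Z^1)\varphi(Y^1)]$. Thus
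$$b'(\theta)=\mathbb E[(\hat F-\bar F)S]+k\,\mathbb E[\bar f(Z^1)\varphi(Y^1)]-k\langle\sigma,\bar f\rangle .$$
The difference $\hat F-\bar F$ is a function of $(\tau,Z)$. By (7) and Proposition 4, the first term has absolute value at most $(\alpha+2\kappa\Delta\sqrt k)\,\Gamma\sqrt k\,\|\varphi\|$. Using the second bound in (7) to replace $\bar f(Z^1)$ by $f(Y^1)$, we obtain
$$\langle\sigma,N(Tf-f)\rangle=\mathbb E[f(Y^1)\varphi(Y^1)]-\langle\sigma,\bar f\rangle\le\frac{2\alpha}k+W\|\varphi\| .$$

Take $g=f-W\varphi/\|\varphi\|$, or $g=f$ if $\varphi=0$. Since $\langle\sigma,NT\varphi\rangle=\|\varphi\|^2$, the second inequality of (8) holds. By (7), $\langle\nu_\theta,e_g\rangle\le(2W)^2$. The first inequality of (8) follows because $\nu^\circ\le2\nu_\theta$.

**One estimator for all directions.** The function
$$\frac{\langle\nu^\circ,e_g\rangle}{8W^2}+\frac{\langle\nu^+-\nu^-,\,N(Tg-f)\rangle}{4\alpha/k}$$
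is continuous, convex in $g$, and affine in $(\nu^\circ,\nu^+,\nu^-)$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958) and (8), its inf-max value is at most 2. Choose $g$ whose maximum is at most 3.

The two summands are maximized independently, and both maxima are nonnegative. Hence $e_g\le24W^2$ everywhere, and the values of $N(Tg-f)$ lie in an interval of length $12\alpha/k$.

**Removing the perturbation.** Since $\mu_u(u)\ge(1-q)^n\ge3/4$,
$$\operatorname{Var}g(\tilde u)\le\tfrac43\,e_g(u)\le32W^2 .$$
Add a constant to $g$ so that $\|N(Tg-f)\|_\infty\le6\alpha/k$. This does not change the variance. In one dimension, the Neumann series gives $\|N^{-1}\|_{\infty\to\infty}\le1/(1-2q)$. In $n$ dimensions the norm is thus at most $(1-2q)^{-n}\le2$, so $\|Tg-f\|_\infty\le12\alpha/k$.

The sum over $k$ independently released columns has error at most $12\alpha+\sqrt{32k}\,W$. ∎

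### A.3 Proof of Corollary 6

We prove a mean square version of the two-party bound of McGregor et al. (2010). Since $f$ is non-additive and integer-valued, its mixed difference on some unit square, in two distinct coordinates, has absolute value at least 1. Draw each column independently and uniformly from that square. Then $F=a\langle b,b'\rangle+(\text{affine terms})$, where $|a|\ge1$ and $b,b'\in\{0,1\}^k$ belong to two different parties.

Given $\tau$, the vectors $b,b'$ are independent. Let $\Sigma,\Sigma'$ be their covariance matrices. The centered bilinear term is orthogonal to the affine terms, so $\operatorname{Var}(F\mid\tau)\ge\operatorname{tr}(\Sigma\Sigma')$.

By privacy, each bit has variance at least $v=e^\varepsilon/(1+e^\varepsilon)^2$ given $\tau$ and all other bits. A covariance determinant is the product of the residual variances in successive linear regressions, so $\det\Sigma,\det\Sigma'\ge v^k$. The AM–GM inequality for the eigenvalues of $\Sigma^{1/2}\Sigma'\Sigma^{1/2}$ gives $\operatorname{tr}(\Sigma\Sigma')\ge kv^2$. Hence $\alpha\ge v\sqrt k$, and Theorem 5 gives the claim. ∎

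### A.4 Proof of Theorem 7

Write $P=\nu_0N$ and $P'=\nu_1N$, and join $\nu_0$ to $\nu_1$ by a segment. By Proposition 4, the transcript has Fisher information $\mathbb E[\mathbb E[S\mid\tau]^2]\le\Gamma^2k\|\varphi\|^2$. With $a=PT$ and $b=P'T$, Cauchy–Schwarz gives
$$\|\varphi\|^2=\sum_y(\sqrt{a_y}-\sqrt{b_y})^2\,\frac{(\sqrt{a_y}+\sqrt{b_y})^2}{(1-\theta)a_y+\theta b_y}\le\frac{H(a,b)^2}{\theta(1-\theta)}.$$
The square root of the transcript distribution moves in $\ell_2$ at a speed of half the square root of the Fisher information. Since $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi<4$, the first claim follows.

For the second claim, compute the maximum likelihood estimate $\hat P\in\mathcal P$ from $k'$ noisy columns, and run $\Pi$ on fresh samples from $\hat P$. Let $h=\eta^2/(16\Gamma^2k)$. By Markov's inequality for the square root of the likelihood ratio, a candidate $P'$ with $H(PT,P'T)^2>h$ is selected with probability at most $(1-h/2)^{k'}$.

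For $k'\ge(2/h)\ln(2|\mathcal P|/\eta)$, no such candidate is selected except with probability $\eta/2$. When none is selected, the first claim gives $H(\Pi(P),\Pi(\hat P))\le\eta/2$. Total variation distance is at most $H$, which completes the proof. ∎

### A.5 Proof of Proposition 8

Lyu (2022, Theorem 3) shows the following. A finite interactive $(\varepsilon,\delta)$-DP strategy with a one-bit input can be simulated from a signal that reveals the bit with probability $\delta$ and otherwise gives its $\varepsilon$-randomized response.

Fix $x^{-j}$ and apply this to one party at a time. The transcript becomes a post-processing of $(I',x^j_{I'},\tilde x^j)$, where $I'$ contains each party independently with probability $\delta\le\gamma$. Use this in place of Lemma 2 in Proposition 4. The revealed set becomes $I\cup I'\cup\{i\}$, so the bound in (5) becomes $e^2\beta$. We still have $1+e^2n^2\beta^2\le\Gamma^2$. The proofs of Theorems 5 and 7 use privacy nowhere else. ∎

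## B Omitted Proofs for Section 4

### B.1 Proof of Corollary 10

For $m=1$ the release is itself an $\varepsilon$-DP protocol, which gives the upper bound. The lower bound follows from Theorem 9 and the inequality $\alpha\ge v\sqrt k$ of Appendix A.3. It remains to evaluate (6).

For union, the variance is $(1+c)^n-1$ at the zero column and $c^w(1+c)^{n-w}$ at a column of weight $w\ge1$. The former is the maximum. Intersection is symmetric.

For parity, $|\partial_Jf|=2^{|J|-1}$, so $V=((1+4c)^n-1)/4$.

For majority with $n=2h+1$, the bound $|\partial_Jf|\le2^{|J|}$ gives $V\le(1+4c)^n$. For the lower bound, take $u$ of weight $h$, and let $J$ contain $a$ of its ones and $a+1$ of its zeros. On the corresponding subcube, $f$ is the majority of $2a+1$ bits. Its top coefficient has absolute value $\binom{2a}a\ge4^a/n$. There are at least $\binom ha^2$ such sets, so by Cauchy–Schwarz,
$$V\ge\frac c{n^2}\sum_{a=0}^h\Big(\binom ha(4c)^a\Big)^2\ge\frac c{n^3}(1+4c)^{n-1}.$$
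Finally, $1+4c=\coth^2(\varepsilon/2)$. ∎

### B.2 Proof of Theorem 11

**Upper bound.** For a vector $\omega$ of independent uniform signs,
$$\sum_Jc^{|J|}(\partial_Jf(u))^2=\mathbb E\,f(u+\sqrt c\,\omega)^2 .$$
We have $|f|\le1$ on $[0,1]^n$. By Chebyshev's extremal inequality, a univariate polynomial of degree $d$ bounded by 1 on $[-1,1]$ has absolute value at most $(2t)^d$ on $[-t,t]$, for $t\ge1$. Applying this on lines through the center of the cube gives $|f(u+\sqrt c\,\omega)|\le(2+4\sqrt c)^d$.

Hence $V(f)\le(2+4\sqrt c)^{2d}$, and any $k\ge48^2V(f)$ suffices. The same bound with $c$ replaced by 1 shows that the squared coefficients of $f$ sum to at most $36^d$. The coefficients are integers, so there are at most $36^d$ monomials.

**Lower bound.** By Huang (2019), there is an input at which $s\ge\sqrt d$ different single-bit flips change $f$. In every column, fix the other parties' bits to their values in this input. Their messages then depend only on the board, so we obtain an $\varepsilon$-DP protocol for $s$ parties. Relabel bits so that the sensitive input is 0.

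Theorem 5 with $\alpha=k/48$ gives $g$ with $\|Tg-f\|_\infty\le1/4$ and $\mathbb E\,g(\tilde0)^2\le e^L$, for a positive integer $L\le\ln k+4\ln s+O_\varepsilon(1)$.

Let $\psi(t)$ be the mean of $Tg$ on $s$ independent Bernoulli$(t)$ bits. This polynomial satisfies $|\psi|\le5/4$ on $[0,1]$, and
$$|\psi'(0)|=\Big|\sum_i\big(Tg(e_i)-Tg(0)\big)\Big|\ge s/2 .$$
Put $\zeta(y)=T(1,y)/T(0,y)-1$. Under $T(0,\cdot)$ it has mean 0 and second moment $1/c$. With $y=\tilde0$ we have $\psi(t)=\mathbb E[g(y)\prod_i(1+t\zeta(y_i))]$. For complex $t$ with $|t|\le t_0=\sqrt{cL/s}$, Cauchy–Schwarz gives
$$|\psi(t)|\le e^{L/2}(1+|t|^2/c)^{s/2}\le e^L .$$

By Cauchy's estimates, the degree-$L$ Taylor polynomial of $\psi$ at 0 differs from $\psi$ by at most $e^L\sum_{l>L}3^{-l}\le1/2$ on $|t|\le t_0/3$. It is therefore bounded by 2 on $[0,t_1]$, where $t_1=\min\{1,t_0/3\}$. Markov's inequality for polynomials bounds its derivative there by $4L^2/t_1$.

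So $s/2\le4L^2/t_1$, which gives $s\le\max\{8L^2,\,576L^3/c\}$. Thus $L=\Omega_\varepsilon(s^{1/3})$. The term $4\ln s$ in $L$ is absorbed by adjusting the constants, and $s^{1/3}\ge d^{1/6}$. ∎

## C Proof of Proposition 12

If all columns equal $u$, the estimator $\sum_jg(\tilde x^j)$ has mean square error $k^2(Tg-f)(u)^2+k\operatorname{Var}g(\tilde u)$. Error $O(\sqrt k)$ therefore forces $g\to T^{-1}f$ as $k\to\infty$. The best error of such estimators is thus $(1+o(1))\sqrt{kV(f)}$.

For part 1, take $f(u)=\sum_iu_i-u_1u_2$. By (6), $V(f)\ge c(n-2)$. A protocol can let parties 1 and 2 use randomized response while every other party publishes one noisy total. Its error is $O_\varepsilon(\sqrt k+\sqrt n)$.

For part 2, take $f(u)=\sum_iu_i\bmod2$. Applying randomized response to the parity of each count is $\varepsilon$-DP and gives error at most $\sqrt k\coth(\varepsilon/2)^n$.

Now use discrete Laplace noise at a level $\varepsilon''$ with $\cosh\varepsilon''<e^\varepsilon$. By (1), the univariate unbiased estimator of $(-1)^u$ has absolute value
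$$\Lambda''=\frac{\cosh\varepsilon''+1}{\cosh\varepsilon''-1}>\coth(\varepsilon/2)$$
at every interior point. Let $w$ be the probability that the release of the count $m/2$ is interior. For large even $m$ we have $\sqrt w\,\Lambda''>\coth(\varepsilon/2)$. Since $V(f)\ge((\sqrt w\,\Lambda'')^{2n}-1)/4$, the ratio of the two errors is exponential in $n$. ∎
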